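# The Statistical Price of a Second Loss: Estimation Error of Dual-Objective GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dual-objective generative adversarial network (GAN), the discriminator is fitted with one loss and the generator is scored with another. We ask how many additional samples the second loss costs. We answer this for $(\alpha_D,\alpha_G)$-GANs, including the standard non-saturating GAN, with norm-bounded ReLU discriminators of arbitrary width and input dimension. With a single loss, the estimation error from $n$ samples is $O(n^{-1/2})$ at every fixed depth. With two losses, the rate depends on the depth. For $\alpha_D\le1$ and depth one or two, the worst-case error of the GAN is of order exactly $n^{-1/4}$. At depth two, no learning rule does better. At depth one, the minimax rate is $n^{-1/3}$ up to a logarithmic factor, and we give a rule that attains it. From depth three on, no rule is uniformly consistent. For $\alpha_D>1$ the same rates hold when the logit bound is below $\log\frac{\alpha_D}{\alpha_D-1}$, and above this threshold no rule is uniformly consistent at any depth. In particular, the $n^{-1/2}$ bound previously stated for dual-objective GANs does not hold.

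## I. Introduction

A generative adversarial network (GAN) [3] fits a generated distribution $Q$ to a real distribution $P$ with the help of a classifier $D$, called the discriminator. Given a classification loss $\ell$, the two players compete over

$$V_\ell(Q,D)=-\mathbb E_P\,\ell(1,D(X))-\mathbb E_Q\,\ell(0,D(X)).$$

In practice the players are often given different objectives. Welfert *et al.* [1], [2] make this systematic using the $\alpha$-loss $\ell_\alpha$ of [4]. In their $(\alpha_D,\alpha_G)$-GAN, the discriminator maximizes $V_{\ell_{\alpha_D}}$. The generator minimizes either $V_{\ell_{\alpha_G}}$ (the saturating objective) or $\mathbb E_Q\,\ell_{\alpha_G}(1,D(X))$ (the non-saturating, or NS, objective).

They also define an estimation error for this game. Let $J(P,Q)$ be the generator's objective at the discriminator's best response within a class of networks. The estimation error is the excess value of $J$ caused by training on samples. Theorem 13 of [1] asserts that it obeys the same $O(n^{-1/2})$ bound as in the single-objective case.

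There is reason to expect otherwise. With one loss, $J$ is the *value* of an optimization problem, and values are stable under perturbation. With two losses, $J$ depends on the *location* of the optimizer. This leads to our question: how many samples does the second loss cost?

### A. Our Contributions

Let $k$ be the depth of the discriminator and $B$ the product of its layer norm bounds. Put $B_c=\infty$ if $\alpha_D\le1$, and $B_c=\log\frac{\alpha_D}{\alpha_D-1}$ otherwise. We obtain the following orders for the worst-case expected estimation error. They hold for the saturating objective whenever $\alpha_G\ne\alpha_D$, and for the NS objective with any $\alpha_G$.

| Discriminator | Dual-objective GAN | Best possible rule |
|---|---|---|
| $k=1$, $B<B_c$ | $n^{-1/4}$ | $n^{-1/3}$, up to a factor $(\log n)^{1/3}$ |
| $k=2$, $B<B_c$ | $n^{-1/4}$ | $n^{-1/4}$ |
| $k\ge3$, or $B>B_c$ | $1$ | $1$ |

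**Upper bounds:**

- We show that shallow dual-objective GANs generalize at rate $n^{-1/4}$ (Theorem 1). Generalization of dual-objective GANs is left open in [1].
- For linear discriminators we give a rule that is polynomially more accurate than the GAN (Theorem 2).

**Lower bounds:**

- We prove that the exponents $1/4$ and $1/3$ are sharp, using one construction for all three lower bounds (Theorem 3).
- We prove impossibility for deep discriminators and for $B>B_c$ (Theorem 4). This disproves [1, Theorem 13], and we identify the step of its proof that fails (Remark 2).
- We exhibit a fixed one-dimensional problem on which the GAN's estimation error does not tend to zero (Proposition 1).

### B. Related Work

For single-objective GANs, generalization was defined by Arora *et al.* [5]. Statistical bounds appear in [6], [7], [8] and [1, Theorem 8], and they rely on the generator minimizing a supremum. The analyses of dual objectives in [9], [10] assume an unrestricted discriminator. The only finite-sample statements we know for the dual-objective error studied here are those of [1], [2].

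Two results outside the GAN literature are close to ours. Bai *et al.* [11] show that near-ties between a follower's actions force constant error in learning general-sum Stackelberg games. Theorem 4 uses their mechanism. Our contribution there is to show that depth, or a large logit bound, creates such ties for every width. El Khoury *et al.* [12] prove root-$n$ bounds for kernel bilevel problems with a fixed ridge penalty. A norm constraint corresponds to a penalty that is unknown and can be arbitrarily small. The intermediate rates $n^{-1/4}$ and $n^{-1/3}$, which are our main results, arise in this regime, where there are no ties and no fixed penalty.

Several ingredients are standard. Removing the bias of a squared norm by cross-products goes back to quadratic functional estimation [13]; see also [14]. Ridge estimators are analyzed in the local norm of Appendix B in, for example, [15]. Our mixture calculations are the usual ones for detecting a dense mean [16] or a covariance spike [17]. Hard instances of dimension $\sqrt n$ for norm-bounded prediction appear in [18]. Convexity of norm-bounded network classes is studied in [19], and the exponent $2/3$ in Lemma 4 is familiar from deep linear networks [20].

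Section II fixes the setting. Sections III and IV state the results with proof sketches, and Section V gives the one-dimensional example. Full proofs are in Appendices A–E.

## II. Preliminaries: Dual Objectives and Estimation Error

### A. Discriminator Models

Data lie in the Euclidean unit ball of a finite-dimensional space. The discriminator is $D=\sigma\circ f$, where $\sigma$ is the sigmoid and

$$f(x)=w_k^\top\big(W_{k-1}(\cdots(W_1x)_+\cdots)_+\big)_+,\qquad \|w_k\|\prod_{i<k}\|W_i\|_F\le B .$$

Let $\mathcal F_k$ be the uniform closure of these functions over all widths. By homogeneity, this is the model of [1] with ReLU activations and no restriction on width. Its members are $B$-Lipschitz and positively homogeneous, so $\mathcal F_k$ is compact.

Write $f_v(x)=v^\top x$ if $k=1$, and $f_v(x)=(v^\top x)_+$ if $k=2$. The Cauchy–Schwarz inequality and a rescaling of hidden units give

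$$\mathcal F_k=\overline{\operatorname{conv}}\{\pm Bf_v:\|v\|=1\},\qquad k\in\{1,2\}.\tag{1}$$

### B. Objectives

The $\alpha$-loss is $\ell_\alpha(1,p)=\ell_\alpha(0,1-p)=\frac{\alpha}{\alpha-1}(1-p^{1-1/\alpha})$, extended continuously to $\alpha\in\{1,\infty\}$. We use the normalized gain

$$g_\alpha(m)=2^{2-1/\alpha}\big[\ell_\alpha(1,\tfrac12)-\ell_\alpha(1,\sigma(m))\big].$$

With $s(m)=2\sigma(m)$, it satisfies

$$g_\alpha'(m)=s(m)^{1-1/\alpha}s(-m),\qquad g_\alpha(m)=m-\frac{m^2}{4\alpha}+O(m^3).\tag{2}$$

Fix $\alpha_D\in(0,\infty)$ and $\alpha_G\in(0,\infty]$. Put $a=1/\alpha_D$, $b=1/\alpha_G$, $g=g_{\alpha_D}$ and $h=g_{\alpha_G}$. Then

$$\frac{g''(m)}{g'(m)}=(1-a)\sigma(-m)-\sigma(m),\qquad \frac{g''(m)}{g'(m)}+\frac{g''(-m)}{g'(-m)}=-a.\tag{3}$$

Hence $g''<0$ on $[-B,B]$ if $B<B_c$, and $g''(-B)>0$ if $B>B_c$.

Up to additive constants and positive factors, the discriminator's and generator's objectives are

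$$L_{P,Q}(f)=\mathbb E_P\,g(f)+\mathbb E_Q\,g(-f),\qquad H_{P,Q}(f)=\mathbb E_P\,h_1(f)+\mathbb E_Q\,h_0(-f).$$

Throughout, we assume one of two cases:

- *Saturating:* $h_1=h_0=h$, with $a\ne b$.
- *NS:* $h_1=0$ and $h_0(m)=-h(-m)$, with any $b$. The standard NS GAN has $a=b=1$.

### C. Estimation Error

Let $J(P,Q)=H_{P,Q}(f^*)$, where $f^*$ maximizes $L_{P,Q}$ over $\mathcal F_k$. Ties may be broken in any fixed way. Given a family $\mathcal Q$ of generated distributions, the estimation error of $\hat Q\in\mathcal Q$ is, as in [1],

$$\mathcal E(\hat Q)=J(P,\hat Q)-\inf_{Q\in\mathcal Q}J(P,Q).$$

Let $\hat P$ be the empirical distribution of $n$ independent samples from $P$. The GAN returns a minimizer of $J(\hat P,\cdot)$ over $\mathcal Q$. Since generated samples are freely available, we treat each $Q$ as known unless stated otherwise. A *rule* is any, possibly randomized, map from the real samples to $\mathcal Q$. Define

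$$R_n^{\rm GAN}=\sup_{\mathcal Q}\sup_P\mathbb E\,\mathcal E(\hat Q_{\rm GAN}),\qquad R_n^*=\sup_{\mathcal Q}\inf_{\text{rules}}\sup_P\mathbb E\,\mathcal E(\hat Q).$$

The outer suprema range over all dimensions and all families with at most $n$ members. These are the two quantities in the table. Both are bounded, because $J$ is. All our lower bounds use $|\mathcal Q|=2$.

Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $\alpha_D$, $\alpha_G$ and $B$.

## III. Shallow Discriminators

In this section $k\in\{1,2\}$ and $B<B_c$.

### A. Generalization and Estimation Error of the GAN

**Theorem 1.** *Let $\gamma=\min_{[-B,B]}(-g'')$ and $C_h=\max_{y}\max_{[-B,B]}|h_y'|$. For any distributions $P,Q,P',Q'$, put*

$$\Delta_L=\sup_{\mathcal F_k}|L_{P',Q'}-L_{P,Q}|,\qquad \Delta_H=\sup_{\mathcal F_k}|H_{P',Q'}-H_{P,Q}|.$$

*Then*

$$|J(P',Q')-J(P,Q)|\le\Delta_H+C_h\sqrt{8\Delta_L/\gamma}.\tag{4}$$

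*Consequently $\mathbb E\sup_Q|J(\hat P,Q)-J(P,Q)|\lesssim n^{-1/4}$, and the GAN has expected estimation error $O(n^{-1/4})$ for every family $\mathcal Q$.*

*Proof sketch.* The class is convex and $L$ is strongly concave in $L^2(P+Q)$. A perturbation of size $\Delta_L$ therefore moves the best response by $O(\sqrt{\Delta_L})$. See Appendix A.

Inequality (4) also covers finitely many generated samples, by taking $Q'$ to be empirical.

### B. A Faster Rule for Linear Discriminators

An empirical best response spends part of its norm budget on fitting noise. The following rule corrects for this.

Fix $Q$. Draw a fair label $Y\in\{0,1\}$, draw $X$ from $P$ if $Y=1$ and from $Q$ otherwise, and set $Z=(2Y-1)X$. For $k=1$,

$$L(w)=2\,\mathbb E\,g(w^\top Z),\qquad H(w)=2\,\mathbb E\,h_Y(w^\top Z).$$

Modify the gains outside $[-B,B]$ by holding $g''$ and $h_y'$ at their endpoint values. This does not change $J$. Form two independent batches of $N=\lfloor n/2\rfloor$ labeled samples. For a confidence level $\delta$ and large constants $C_0,K$, put

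$$t=C_0\log(n|\mathcal Q|/\delta),\qquad \varepsilon=(t/N)^{1/3}.$$

1. For $j=1,2$, let $\hat w^{j}_\lambda$ maximize the batch-$j$ average of $g(w^\top Z)-\frac\lambda2\|w\|^2$ over all $w$.
2. Scan the values $\lambda=B^{-1}2^{-i/n}\ge K\varepsilon^2$ for $i=0,1,\dots$. Stop at the first value $\hat\lambda$ with $\langle\hat w^1_{\hat\lambda},\hat w^2_{\hat\lambda}\rangle\ge B^2$, or at the last value if there is none.
3. Let $\hat J(Q)$ be the batch-1 average of $2h_Y(Z^\top\hat w^1_{\hat\lambda})$.

If $\varepsilon$ exceeds a small constant, set $\hat J=0$ instead.

**Theorem 2.** *Let $k=1$, $n\ge4$, and let $\mathcal Q$ be finite. With probability at least $1-\delta$,*

$$\max_{Q\in\mathcal Q}|\hat J(Q)-J(P,Q)|\lesssim\Big(\frac{\log(n|\mathcal Q|/\delta)}{n}\Big)^{1/3}.$$

*Selecting a minimizer of $\hat J$ gives $R_n^*\lesssim(\log n/n)^{1/3}$.*

*Proof sketch.* The best response lies on the population ridge path. The cross-product in step 2 estimates the squared norm along this path. Its error can be large, but only where the norm changes quickly relative to the predictions, and the two effects cancel. See Appendix B.

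### C. Matching Lower Bounds

**Theorem 3.** *For all sufficiently large $n$:*

*(a) if $k=1$, then $R_n^*\gtrsim n^{-1/3}$;*

*(b) if $k=2$, then $R_n^{\rm GAN}\ge R_n^*\gtrsim n^{-1/4}$;*

*(c) if $k=1$, then $R_n^{\rm GAN}\gtrsim n^{-1/4}$.*

*Proof sketch.* We place mass on two rays at an angle of order $\varepsilon$. Telling the rays apart uses a constant share of the norm budget. It is worth only $\varepsilon^2$ to the discriminator, but it changes the generator's objective by order $\varepsilon$.

We then add $d\asymp\varepsilon^{-2}$ orthogonal coordinates. A signal worth $\varepsilon^2$ in these coordinates diverts part of the budget, and so shifts $J$ by order $\varepsilon$.

A linear discriminator can exploit a mean shift, which is undetectable once $d\ge n^{2/3}$. A hidden layer can exploit a covariance spike, which is undetectable once $d\ge n^{1/2}$. For (c), sampling noise itself acts as the signal when $d\asymp n^{1/2}$. See Appendix C.

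**Remark 1.** The same rates govern the estimation of the number $J(P,Q)$. The upper bounds are stated in that form. The lower bounds transfer because estimates of $J(P,Q_0)$ and $J(P,Q_1)$ yield a selection rule.

## IV. Deep Discriminators and Large Logits

**Theorem 4.** *Suppose that $k\ge3$ or $B>B_c$. There are finitely supported distributions $Q_0,Q_1$ on $[-1,1]$ and a constant $c>0$ with the following property. For every $n$ and every rule, some $P$ gives $\mathcal E(\hat Q)\ge c$ with probability at least $1/3$. The same holds if the layer widths are fixed arbitrarily.*

*Proof sketch.* For $k\ge3$, the attainable pairs $(f(1),-f(-1))$ form a nonconvex set, however wide the network is. For $B>B_c$, the gain $g$ is not concave. In both cases the best response can jump under an arbitrarily small change of $P$, and $H$ jumps with it. See Appendix D.

**Remark 2.** Theorem 4 contradicts [1, Theorem 13] and [2, Theorem 3]. The laws $Q_0,Q_1$ come from two linear generators whose norms do not depend on $n$: let the latent variable be a basis vector indexing the atoms of a coupling. The GAN with any number of latent samples is a randomized rule, so Theorem 4 applies to it.

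The gap is in the bound on the third term in [1, Appendix P]. That step treats the learned generator as a minimizer of the empirical objective evaluated at *population* best responses. It is a minimizer only at *empirical* best responses. The single-objective bound [1, Theorem 8] does not need this step.

## V. Illustration of Results

The failure in Theorem 4 also occurs for a fixed real distribution and a full ball of generator parameters. Let $P=\frac12\delta_\rho+\frac12\delta_0$. Let the generator be $z\mapsto\theta z$ with $|\theta|\le3\rho/4$, where $z$ is uniform on $\{\pm1\}$. Break discriminator ties in the generator's favor, so that minimizers exist.

**Proposition 1.** *If $k\ge3$ and $\rho>0$ is small, there is $c>0$ such that the GAN satisfies $\liminf_{n\to\infty}\mathbb P\{\mathcal E(\hat Q_{\rm GAN})\ge c\}\ge1/2$.*

Here the optimal generator sits exactly where the best response jumps. The learned parameter converges to this point, but it lands on the wrong side half of the time. The proof is in Appendix E.

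## VI. Conclusion

For shallow discriminators, a second loss raises the GAN's worst-case sample complexity from $O(\epsilon^{-2})$ to order $\epsilon^{-4}$. A better rule reduces this to about $\epsilon^{-3}$ at depth one, and no rule reduces it at depth two. For deeper discriminators, no sample size suffices uniformly.

These results concern exact best responses and the error measure of [1]. The hard instances have $P\notin\mathcal Q$, and those of Theorem 3 have growing dimension. We have not settled the boundary case $B=B_c$ for $k\le2$, the logarithm in Theorem 2, or the extension of that theorem to infinite families.

## References

[1] M. Welfert, G. R. Kurri, K. Otstot, and L. Sankar, "Addressing GAN training instabilities via tunable classification losses," arXiv:2310.18291, 2023.

[2] M. Welfert, K. Otstot, G. R. Kurri, and L. Sankar, "$(\alpha_D,\alpha_G)$-GANs: Addressing GAN training instabilities via dual objectives," arXiv:2302.14320, 2023.

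[3] I. Goodfellow *et al.*, "Generative adversarial nets," *NeurIPS*, 2014.

[4] T. Sypherd *et al.*, "A tunable loss function for robust classification: Calibration, landscape, and generalization," *IEEE Trans. Inf. Theory*, 2022.

[5] S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang, "Generalization and equilibrium in generative adversarial nets (GANs)," *ICML*, 2017.

[6] K. Ji and Y. Liang, "Minimax estimation of neural net distance," *NeurIPS*, 2018.

[7] K. Ji, Y. Zhou, and Y. Liang, "Understanding estimation and generalization error of generative adversarial networks," *IEEE Trans. Inf. Theory*, 2021.

[8] J. Birrell, "Statistical error bounds for GANs with nonlinear objective functionals," arXiv:2406.16834, 2024.

[9] M. Shannon *et al.*, "Non-saturating GAN training as divergence minimization," arXiv:2010.08029, 2020.

[10] J. Veiner, F. Alajaji, and B. Gharesifard, "A unifying generator loss function for generative adversarial networks," arXiv:2308.07233, 2023.

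[11] Y. Bai, C. Jin, H. Wang, and C. Xiong, "Sample-efficient learning of Stackelberg equilibria in general-sum games," arXiv:2102.11494, 2021.

[12] F. El Khoury, E. Pauwels, S. Vaiter, and M. Arbel, "Learning theory for kernel bilevel optimization," *NeurIPS*, 2025.

[13] P. J. Bickel and Y. Ritov, "Estimating integrated squared density derivatives," *Sankhyā A*, 1988.

[14] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," *NeurIPS*, 2018.

[15] U. Marteau-Ferey, D. Ostrovskii, F. Bach, and A. Rudi, "Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance," *COLT*, 2019.

[16] Y. Ingster and I. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[17] A. Perry, A. Wein, A. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, 2018.

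[18] N. Srebro, K. Sridharan, and A. Tewari, "Optimistic rates for learning with a smooth loss," arXiv:1009.3896, 2010.

[19] B. Neyshabur, R. Tomioka, and N. Srebro, "Norm-based capacity control in neural networks," *COLT*, 2015.

[20] S. Gunasekar, J. Lee, D. Soudry, and N. Srebro, "Implicit bias of gradient descent on linear convolutional networks," *NeurIPS*, 2018.

[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[22] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[23] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

## Appendix A: Proof of Theorem 1

Let $f$ and $f'$ be best responses to $(P,Q)$ and $(P',Q')$. The class is convex, so the derivative of $L_{P,Q}$ at $f$ in the direction $f'-f$ is nonpositive. Hence

$$\tfrac\gamma2\|f'-f\|^2_{L^2(P+Q)}\le L_{P,Q}(f)-L_{P,Q}(f')\le2\Delta_L.$$

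Also $|H_{P,Q}(f')-H_{P,Q}(f)|\le\sqrt2\,C_h\|f'-f\|_{L^2(P+Q)}$. Together these give (4).

For $P'=\hat P$ and $Q'=Q$, the quantities $\Delta_L$ and $\Delta_H$ do not depend on $Q$. By the contraction principle [21, Theorem 4.12], composition with a $c$-Lipschitz function vanishing at zero multiplies an absolute Rademacher average by at most $2c$. The linear class has Rademacher average at most $B/\sqrt n$, so by (1) that of $\mathcal F_2$ is at most $2B/\sqrt n$. Symmetrization and contraction now give $\mathbb E\Delta_L+\mathbb E\Delta_H\lesssim n^{-1/2}$.

Jensen's inequality gives the uniform bound. The GAN's error is at most twice the uniform deviation. ∎

## Appendix B: Proof of Theorem 2

We may assume that $\varepsilon$ is small. Write $\|v\|_A^2=v^\top Av$, $\Sigma=\mathbb EZZ^\top$ and $S_\lambda=\Sigma+\lambda I$. After the modification in Section III-B, $-g''\asymp1$ on $\mathbb R$, the functions $h_y'$ are bounded, and $g''$ and $h_y'$ are Lipschitz.

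For $\lambda>0$, let $w_\lambda$ maximize $\mathbb Eg(w^\top Z)-\frac\lambda2\|w\|^2$. It solves

$$\mathbb E\,g'(w_\lambda^\top Z)Z=\lambda w_\lambda .\tag{5}$$

Strong concavity and $\|\mathbb EZ\|\le1$ give $\|w_\lambda\|\le1/\lambda$. The best response $w^*$ solves (5) for a Lagrange multiplier $\lambda^*\in[0,1/B]$, and $\|w^*\|=B$ if $\lambda^*>0$. We write $w^*=w_{\lambda^*}$, also when $\lambda^*=0$.

For $\varepsilon^2\le\lambda\le1/B$ define

$$\varepsilon_\lambda=\varepsilon^{3/2}\lambda^{-1/4}\le\varepsilon,\qquad \vartheta_\lambda=\|w_\lambda\|_{S_\lambda^{-1}},\qquad E_\lambda=\vartheta_\lambda\varepsilon_\lambda+\varepsilon_\lambda^2/\lambda .$$

**Lemma 1.** *Let $\varepsilon^2\le\lambda\le1/B$ and $\|w_\lambda\|\le2B$. Let $\hat H$ be the batch-1 version of $H$. With probability $1-O(ne^{-t})$,*

$$\big|\langle\hat w^1_\lambda,\hat w^2_\lambda\rangle-\|w_\lambda\|^2\big|\lesssim E_\lambda,\qquad|\hat H(\hat w^1_\lambda)-H(w_\lambda)|\lesssim\varepsilon .$$

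*Proof.* Write $w=w_\lambda$ and $S=S_\lambda$, and put $\tau=(\varepsilon^3/\lambda)^{1/2}$. Then $\tau$ is small, and

$$\tau^2\le\varepsilon_\lambda,\qquad \varepsilon^{3/2}\lesssim\varepsilon_\lambda,\qquad \tau\varepsilon^{3/2}=\varepsilon_\lambda^2.$$

Let $M=-\mathbb Eg''(w^\top Z)ZZ^\top+\lambda I$, so that $M\asymp S$. For one batch, let $\hat M,\hat\Sigma$ be the empirical matrices, and set

$$\xi=\frac1N\sum_ig'(w^\top Z_i)Z_i-\lambda w,\qquad u=M^{-1}\xi .$$

By (5), $\xi$ is centered. Note that $\|Z_i\|_{S^{-1}}\le\lambda^{-1/2}$.

*Concentration.* Independent centered vectors $U_i$ of norm at most $c$ satisfy $\mathbb P\{\|\sum_{i\le N}U_i\|\ge x\}\le2e^{-x^2/(2Nc^2)}$ [22]. Hence $\|u\|_S\lesssim\tau$.

For $v$ independent of the batch, $v^\top u$ is an average of centered terms with variance $O(\|v\|^2_{S^{-1}})$ and magnitude $O(\|v\|_{S^{-1}}\lambda^{-1/2})$. Bernstein's inequality gives

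$$|v^\top u|\lesssim\varepsilon^{3/2}\|v\|_{S^{-1}}.\tag{6}$$

Apply this with $v=Z_i$ after removing the $i$th summand, which contributes $O(1/(N\lambda))$. A union bound gives $\max_i|Z_i^\top u|\lesssim\tau$.

Next we use [23, Theorem 7.7.1]. If $U_i$ are independent centered symmetric matrices with $\|U_i\|\le c$ and $\sum\mathbb EU_i^2\preceq V$, then for $x\ge\|V\|^{1/2}+c/3$,

$$\mathbb P\Big\{\Big\|\sum U_i\Big\|\ge x\Big\}\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+cx/3}\Big).$$

Apply it to the centered summands of $NS^{-1/2}\hat\Sigma S^{-1/2}$ and $NS^{-1/2}\hat MS^{-1/2}$. We can take $c\asymp1/\lambda$ and $V=\frac{CN}\lambda(S^{-1/2}\Sigma S^{-1/2}+e_1e_1^\top)$. Then $\|V\|\asymp N/\lambda$ and $\operatorname{tr}V/\|V\|\le1+1/\lambda\lesssim n$. Therefore

$$\|S^{-1/2}(\hat\Sigma-\Sigma)S^{-1/2}\|+\|S^{-1/2}(\hat M-M)S^{-1/2}\|\lesssim\tau .$$

In particular $\hat\Sigma+\lambda I\asymp S$.

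*Linearization.* The gradient of the empirical ridge objective at $w+u$ is

$$(M-\hat M)u+\frac1N\sum_ic_iZ_i,\qquad |c_i|\lesssim(Z_i^\top u)^2\lesssim\tau|Z_i^\top u| .$$

The first term has $S^{-1}$-norm $O(\tau^2)$. By Cauchy–Schwarz, the second has $S^{-1}$-norm $\lesssim(N^{-1}\sum c_i^2)^{1/2}\lesssim\tau\|u\|_{\hat\Sigma}\lesssim\tau^2$. The negative Hessian of the objective is $\gtrsim S$ everywhere. So for each batch,

$$\hat w^j=w+u^j+r^j,\qquad\|u^j\|_S\lesssim\tau,\qquad\|r^j\|_S\lesssim\tau^2 .$$

*The cross-product.* Expand

$$\langle\hat w^1,\hat w^2\rangle-\|w\|^2=\sum_j\langle w,u^j+r^j\rangle+\langle u^1,u^2+r^2\rangle+\langle r^1,u^2\rangle+\langle r^1,r^2\rangle .$$

The sum over $j$ is $O(\vartheta_\lambda(\varepsilon^{3/2}+\tau^2))$. For the next two terms, use (6) conditionally on the other batch, together with $\|v\|_{S^{-1}}\le\|v\|_S/\lambda$. They are $O(\varepsilon^{3/2}\tau/\lambda)$. The last term is $O(\tau^4/\lambda)$. The total is $O(E_\lambda)$.

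*The objective.* By Taylor expansion, $\hat H(\hat w^1)-H(w)$ equals

$$(\hat H-H)(w)+\nabla H(w)^\top(u^1+r^1)+\nabla(\hat H-H)(w)^\top(\hat w^1-w)+O(\|\hat w^1-w\|_{\hat\Sigma}^2).$$

The first term is $O(\varepsilon^{3/2})$ by Hoeffding's inequality. Cauchy–Schwarz gives $\|\nabla H(w)\|_{S^{-1}}\lesssim1$, and the vector inequality gives $\|\nabla(\hat H-H)(w)\|_{S^{-1}}\lesssim\tau$. With (6), the total is $O(\varepsilon^{3/2}+\tau^2)=O(\varepsilon)$. ∎

**Lemma 2.** *Let $0\le\lambda'<\lambda$, with $\lambda'=0$ allowed only if $\lambda^*=0$, and put $v=w_{\lambda'}-w_\lambda$. Take $\bar\lambda=\lambda$, or take $\bar\lambda=\lambda'$ if $\lambda'\ge\lambda/2$. Then*

$$\|w_{\lambda'}\|^2-\|w_\lambda\|^2\gtrsim\vartheta_{\bar\lambda}\|v\|_\Sigma+\|v\|_\Sigma^2/\bar\lambda .\tag{7}$$

*In particular, if the left side is $O(E_{\bar\lambda})$, then $\|v\|_\Sigma\lesssim\varepsilon_{\bar\lambda}$. If $\lambda'>0$, then also $\|v\|\le(\lambda/\lambda'-1)\|w_\lambda\|$.*

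*Proof.* Subtract the two instances of (5). With an averaged negative Hessian $A\asymp\Sigma$, we get

$$(A+\lambda'I)v=(\lambda-\lambda')w_\lambda,\qquad(A+\lambda I)v=(\lambda-\lambda')w_{\lambda'}.$$

The first identity gives the last claim. The two identities also give

$$\|w_{\lambda'}\|^2-\|w_\lambda\|^2=v^\top(w_\lambda+w_{\lambda'})\ge\frac{\|v\|^2_{A+\lambda I}}{\lambda-\lambda'},$$

$$\vartheta_{\bar\lambda}\lesssim\|w_{\bar\lambda}\|_{(A+\lambda I)^{-1}}\le\frac{\|v\|_{A+\lambda I}}{\lambda-\lambda'} .$$

Since $\lambda-\lambda'\le\bar\lambda$, inequality (7) follows. ∎

*Proof of Theorem 2.* The grid has $O(n\log n)$ points. For large $C_0$, with probability at least $1-\delta$, the conclusions of Lemma 1 hold for every $Q$ and every grid point with $\|w_\lambda\|\le2B$. Work on this event.

At such points $E_\lambda\lesssim K^{-3/4}$, because $\vartheta_\lambda\le2B/\sqrt\lambda$ and $\varepsilon_\lambda/\sqrt\lambda\le K^{-3/4}$. Choose $K$ so that the cross-product error is at most $B^2$.

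Every visited point satisfies $\|w_\lambda\|\le2B$. This holds at $\lambda=1/B$. If the scan passes a point where it holds, then $\|w_\lambda\|^2\le2B^2$ there. By Lemma 2, the next norm is at most $\sqrt2B(1+1/n)\le2B$.

We claim that $\|w_{\hat\lambda}-w^*\|_\Sigma\lesssim\varepsilon$. This is trivial if $\hat\lambda=\lambda^*$.

*Case $\hat\lambda>\lambda^*$.* If the stopping inequality holds, then

$$\|w^*\|^2-\|w_{\hat\lambda}\|^2\le B^2-\|w_{\hat\lambda}\|^2\lesssim E_{\hat\lambda},$$

and Lemma 2 applies. Otherwise $\hat\lambda\le2K\varepsilon^2$, and (7) gives $\|w_{\hat\lambda}-w^*\|_\Sigma^2\lesssim\hat\lambda B^2\lesssim\varepsilon^2$.

*Case $\hat\lambda<\lambda^*$.* Here $\|w^*\|=B$. Put $\lambda_j=\min(2^{j+1/n}\hat\lambda,\lambda^*)$ for $j\ge0$. Lemma 2 gives $\|w_{\hat\lambda}-w_{\lambda_0}\|\le2B/n$. Every $\lambda_j<\lambda^*$ is a grid point that the scan passed. By (7), the norm is nonincreasing in $\lambda$, so

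$$\|w_{\lambda_j}\|^2-\|w_{\lambda_{j+1}}\|^2\le\|w_{\lambda_j}\|^2-B^2\lesssim E_{\lambda_j}.$$

Lemma 2 gives $\|w_{\lambda_j}-w_{\lambda_{j+1}}\|_\Sigma\lesssim\varepsilon_{\lambda_j}\le2^{-j/4}\varepsilon$. Summing over $j$ proves the claim.

Finally, $H$ is Lipschitz in $\|\cdot\|_\Sigma$, so Lemma 1 gives $|\hat J(Q)-J(P,Q)|\lesssim\varepsilon$. Taking $\delta=1/n$ gives the bound on $R_n^*$. ∎

## Appendix C: Proof of Theorem 3

In this appendix and the next, unspecified probability mass is placed at the origin, where it contributes nothing to $L$ or $H$.

### A. The Construction

For $m>0$ define the analytic functions

$$R(m)=\frac1m\Big[\frac{h_1'(m)}{g'(m)}-\frac{h_0'(-m)}{g'(-m)}\Big],\qquad T(m)=\frac{h_0(-m)}{m\,g'(-m)} .$$

The function $R$ is not constant. In the saturating case, $mR(m)=s(m)^{a-b}-s(-m)^{a-b}$ is nonzero, and as $m\to\infty$ it is either bounded or exponentially large. In the NS case, $mR(m)\to-1$ as $m\to0$.

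The function $T$ is not constant either. Since $T(0+)=-1$, constancy and analyticity would give $h_0(m)=mg'(m)$ on $\mathbb R$. But $mg'(m)\to0$ as $m\to\infty$, while $h_0$ increases strictly from $h_0(0)=0$.

Put $\beta=B/\sqrt2$. By analyticity we can fix $\rho_1,\rho_2\in(0,\frac12)$ with

$$R(\beta\rho_1)>R(\beta\rho_2),\qquad T'(\beta\rho_1)\ne0 .$$

Work in $\mathbb R^2\times\mathbb R^d$, and let $r_1=e_1+\varepsilon e_2$ and $r_2=e_1-\varepsilon e_2$. Each distribution has a part on these two rays and a *background* part on the unit ball of $\{0\}\times\mathbb R^d$.

The real distribution $P$ has mass $p_j$ at $\rho_jr_j$ for $j=1,2$, and background $\mu$. Both generators have background $\nu$. A generator with targets $t_1,t_2$ and radii $\rho_1',\rho_2'$ has mass

$$q_j=\frac{\rho_j\,g'(\rho_jt_j)}{4\rho_j'\,g'(-\rho_j't_j)}\quad\text{at }\rho_j'r_j .$$

The two generators are:

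- $Q_1$, with targets $(\beta+\beta\varepsilon,\ \beta-\beta\varepsilon)$ and radii $\rho_j'=\rho_j$;
- $Q_0$, with targets $(\beta,\beta)$, radius $\rho_2'=\rho_2$, and a radius $\rho_1'=\rho_1+O(\varepsilon)$ chosen below.

Write $(\mu-\nu)f=\int f\,d(\mu-\nu)$ and $\kappa=\max_{\|v\|\le1}|(\mu-\nu)f_v|$. We assume

$$|p_j-\tfrac14|\le\varepsilon^{3/2},\qquad\int d\mu,\int d\nu\le2\eta,\qquad\int xx^\top d(\mu+\nu)\preceq5\varepsilon^2I,\qquad\kappa\le5\varepsilon^2 .\tag{8}$$

For $\eta\le1/8$ and small $\varepsilon$, the specified masses of each distribution sum to less than one.

**Lemma 3.** *There are constants $\zeta>0$ and $\eta\in(0,\frac18]$, and for each small $\varepsilon$ a choice of $\rho_1'$, such that for all $d,p_1,p_2,\mu,\nu$ satisfying (8),*

$$J(P,Q_1)-J(P,Q_0)\ \begin{cases}\ge\zeta\varepsilon&\text{if }\kappa=0,\\ \le-\zeta\varepsilon&\text{if }\kappa\ge\varepsilon^2/5.\end{cases}$$

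*Proof.* Asymptotic notation refers to $\varepsilon\to0$ and is uniform under (8). Fix either generator. Ray $j$ contributes $\phi_j(f(r_j))$ to $L$ and $\psi_j(f(r_j))$ to $H$, where

$$\phi_j(u)=p_jg(\rho_ju)+q_jg(-\rho_j'u),\qquad\psi_j(u)=p_jh_1(\rho_ju)+q_jh_0(-\rho_j'u).$$

Each $\phi_j$ is uniformly strongly concave on the range of $f(r_j)$. Put $c_j=a\rho_j^2g'(\beta\rho_j)/4$. The choice of $q_j$ and (3) give

$$\phi_j'(t_j)=O(\varepsilon^{3/2}),\qquad\phi_j''(t_j)\to-c_j,\qquad\psi_j'(t_j)\to c_j\beta R(\beta\rho_j)/a .\tag{9}$$

Let $J_i^\circ$ be the value of $\psi_1(t_1)+\psi_2(t_2)$ for $Q_i$ when $p_1=p_2=\frac14$.

Let $\Gamma(f)$ be the background's contribution to $L$, and let $\|\cdot\|_2$ be the norm of $L^2(\mu+\nu)$. By (1), every $f\in\mathcal F_k$ satisfies $\|f\|_2\le\sqrt5B\varepsilon$ and $|(\mu-\nu)f|\le B\kappa$. By concavity and smoothness of $g$,

$$(\mu-\nu)f-C\|f\|_2^2\le\Gamma(f)\le(\mu-\nu)f .\tag{10}$$

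Since $g'(m)=1+O(|m|)$, derivatives of $\Gamma$ along segments in $\mathcal F_k$ are $O(\varepsilon^2)$. By Cauchy–Schwarz, the background contributes at most $C\sqrt\eta\,\varepsilon$ to $H$ in absolute value, with $C$ independent of $\eta$.

Let $f^*$ be a best response, and put $y_j=f^*(r_j)-t_j$ and $z=y_1-y_2$.

*Step 1: the targets are nearly met.* Take $f^\circ=\beta f_{e_1+e_2}$ for $Q_1$, and $f^\circ=\beta f_{e_1}$ for $Q_0$. This function lies in $\mathcal F_k$, meets the targets, and vanishes on the background. From $L(f^*)\ge L(f^\circ)$, (9) and (10), we get $|y|^2\lesssim\kappa+\varepsilon^{3/2}|y|$. Thus $y=O(\varepsilon)$ always, and $y=o(\varepsilon)$ if $\kappa=0$.

*Step 2: $J$ is governed by $z$.* We now have $\phi_j'(f^*(r_j))=-c_jy_j+o(\varepsilon)$. The derivative of $L$ at $f^*$ toward any $f\in\mathcal F_k$ is nonpositive. Take $f=0$ and then $f=Bf_{e_1}$. On both rays, $f-f^*$ equals $-\beta+O(\varepsilon)$ in the first case and $B-\beta+O(\varepsilon)$ in the second. These have opposite signs, so $c_1y_1+c_2y_2=o(\varepsilon)$.

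With $\bar c=c_1c_2/(c_1+c_2)$, this means $c_1y_1=\bar cz+o(\varepsilon)$ and $c_2y_2=-\bar cz+o(\varepsilon)$. By (9),

$$|J(P,Q_i)-J_i^\circ-\Lambda z|\le C\sqrt\eta\,\varepsilon+o(\varepsilon),\qquad\Lambda=\frac{\bar c\beta}{a}\big(R(\beta\rho_1)-R(\beta\rho_2)\big)>0 .\tag{11}$$

*Step 3: $z=o(\varepsilon)$ for $Q_0$.* Let $f\in\mathcal F_k$ be $f^*$ composed with the reflection $x_2\mapsto-x_2$. Then $f-f^*$ equals $-z$ at $r_1$, equals $z$ at $r_2$, and vanishes on the background. The derivative of $L$ toward $f$ is $2\bar cz^2+o(\varepsilon^2)$, and it must be nonpositive.

*Step 4: $z\le-c_4\varepsilon$ for $Q_1$ when $\kappa\ge\varepsilon^2/5$.* Let $v\in\{0\}\times\mathbb R^d$ be a unit vector attaining $\kappa$. For $\theta\in[0,1]$ consider

$$f=(1-\theta)f^\circ+\theta\big(\beta f_{e_1}\pm(B-\beta)f_v\big)\in\mathcal F_k ,$$

with the sign of $(\mu-\nu)f_v$. It misses each target by $\theta\beta\varepsilon$, so

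$$L(f)-L(f^\circ)\ge\tfrac15\theta(B-\beta)\varepsilon^2-C\theta^2\varepsilon^2-o(\varepsilon^2).$$

For a small fixed $\theta$, this is at least $c_3\varepsilon^2$ with $c_3>0$. The rays contribute at most $o(\varepsilon^2)$ to $L(f^*)-L(f^\circ)$. So (10) gives $(\mu-\nu)f^*\ge c_3\varepsilon^2-o(\varepsilon^2)\ge c_3\kappa/6$.

This gain uses up part of the norm budget. To see this, consider the linear map

$$U(f)=\Big(\frac{f(r_1)+f(r_2)}2,\ \frac{f(r_1)-f(r_2)}{2\varepsilon},\ \frac{(\mu-\nu)f}{\kappa}\Big).$$

For a unit vector $v=(v_1,v_2,v_\perp)$, the coordinates of $U(f_v)$ are bounded in absolute value by $|v_1|+\varepsilon$, $|v_2|$ and $\|v_\perp\|$. By (1), $\|U(f)\|\le B(1+\varepsilon)$ on $\mathcal F_k$. Applied to $f^*$, this gives

$$\beta^2+\Big(\beta+\frac z{2\varepsilon}\Big)^2+\Big(\frac{c_3}6\Big)^2\le2\beta^2+O(\varepsilon).$$

Hence $z\le-c_4\varepsilon$ for a constant $c_4>0$ that depends neither on $\eta$ nor on the radius chosen for $Q_0$.

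*Step 5: choice of constants.* Put $\zeta=\Lambda c_4/4$. If $Q_0$ has $\rho_1'=\rho_1$, then $J_0^\circ-J_1^\circ=O(\varepsilon)$. The only term of $J_0^\circ$ that depends on $\rho_1'$ is

$$q_1h_0(-\beta\rho_1')=\tfrac14\beta\rho_1g'(\beta\rho_1)\,T(\beta\rho_1').$$

Since $T'(\beta\rho_1)\neq0$, some $\rho_1'=\rho_1+O(\varepsilon)$ gives $J_1^\circ-J_0^\circ=2\zeta\varepsilon$. Choose $\eta$ so that the right side of (11) is at most $\zeta\varepsilon/3$ for small $\varepsilon$. The first claim follows from (11) and Step 1. The second follows from (11) and Steps 3 and 4. ∎

### B. Proof of Parts (a) and (b)

Let $\pi$ be uniform on $\{\pm d^{-1/2}\}^d$, and put $\nu=\eta\pi$ and $\varepsilon^2=\eta/d$. Take $p_1=p_2=\frac14$. Let $P_0$ have background $\mu=\nu$, so that (8) holds with $\kappa=0$.

Let $\chi(u)=u$ if $k=1$, and $\chi(u)=u^2-1$ if $k=2$. For $\xi\in\{\pm1\}^d$, let $P_\xi$ have background

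$$d\mu_\xi=\big(1+d^{-1/2}\chi(\xi^\top x)\big)\,d\nu .$$

The density is nonnegative. Under $\pi$ we have $\mathbb E\chi=0$ and $\mathbb E\chi^2\le2$. For unit $v\in\mathbb R^d$ we also have $\mathbb E(v^\top x)^2=1/d$ and $\mathbb E(v^\top x)^4\le3/d^2$. Cauchy–Schwarz bounds the second moment in (8) by $(2+\sqrt{6/d})\,\varepsilon^2I$ and gives $\kappa\le\sqrt2\,\varepsilon^2$. So (8) holds.

For a lower bound on $\kappa$, take $v=\xi/\sqrt d$ and write $u=\xi^\top x$. If $k=1$, then $\kappa\ge\varepsilon^2$. If $k=2$, then $\kappa\ge\varepsilon^2\,\mathbb E[u_+(u^2-1)]$. This expectation tends to $1/\sqrt{2\pi}$ by the central limit theorem and the bound $\mathbb Eu^4\le3$. So $\kappa\ge\varepsilon^2/5$ for large $d$.

By Lemma 3, $Q_0$ is better by $\zeta\varepsilon$ under $P_0$, and $Q_1$ is better by $\zeta\varepsilon$ under every $P_\xi$.

Let $\xi,\xi'$ be independent and uniform, and put $S=\xi^\top\xi'/\sqrt d$. The likelihood ratio of the mixture $\mathbb E_\xi P_\xi^n$ with respect to $P_0^n$ has second moment

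$$\mathbb E(1+\varepsilon^2G)^n\le\mathbb E\,e^{n\varepsilon^2G},\qquad G=\int\chi(\xi^\top x)\chi(\xi'^\top x)\,d\pi .$$

The variable $S$ satisfies $\mathbb Ee^{cS}\le e^{c^2/2}$, and hence $\mathbb Ee^{cS^2}\le(1-2c)^{-1/2}$ for $0\le c<\frac12$.

- If $k=1$, then $G=S/\sqrt d$. With $d=\lceil n^{2/3}\rceil$, the second moment is at most $e^{\eta^2n^2/(2d^3)}\le2$.
- If $k=2$, then $G=2(S^2-1)/d$. With $d=\lceil\sqrt n\rceil$, it is at most $(1-4\eta)^{-1/2}\le2$.

In both cases the total variation distance between the mixture and $P_0^n$ is at most $1/2$. Every rule therefore picks the worse generator with probability at least $1/4$ under $P_0$ or under some $P_\xi$. Thus $R_n^*\ge\zeta\varepsilon/4$, where $\varepsilon\asymp n^{-1/3}$ for $k=1$ and $\varepsilon\asymp n^{-1/4}$ for $k=2$.

### C. Proof of Part (c)

Sample from $P_0$ with $d=\lceil\sqrt{\eta n}\rceil$, so that $\varepsilon^4\sim\eta/n$. We apply Lemma 3 to $\hat P$.

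The first two conditions of (8) hold with probability tending to one, because $n^{-1/2}=o(\varepsilon^{3/2})$. Let $W_i\in\mathbb R^d$ be the background component of the $i$th sample, and put $\hat\Sigma=n^{-1}\sum W_iW_i^\top$. Then $\mathbb E\|\hat\Sigma-\varepsilon^2I\|_F^2\le\eta/n$. By Markov's inequality, $\hat\Sigma\preceq4\varepsilon^2I$ with probability at least $8/9-o(1)$. This gives the third condition.

Since $\nu$ has mean zero, $\kappa^2=n^{-2}\sum_{i,j}W_i^\top W_j$. The diagonal part is $(\eta+o_{\mathbb P}(1))/n$. The off-diagonal part is centered, with variance at most $2\eta^2/(n^2d)$. Hence $\kappa/\varepsilon^2\to1$ in probability.

So with probability at least $8/9-o(1)$, Lemma 3 gives $J(\hat P,Q_1)<J(\hat P,Q_0)$. The GAN then selects $Q_1$, whose error under $P_0$ is at least $\zeta\varepsilon\asymp n^{-1/4}$. ∎

## Appendix D: Proof of Theorem 4

It suffices to find fixed $Q_0,Q_1$ and pairs $P_\pm$, arbitrarily close in total variation, on which $J(\cdot,Q_1)-J(\cdot,Q_0)$ has opposite signs and stays bounded away from zero. For given $n$, take the pair so close that $P_+^n$ and $P_-^n$ are within $1/3$. Every rule then errs with probability at least $1/3$ under one of them.

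### A. Depth at Least Three

**Lemma 4.** *Let $k\ge3$ and let the input be one-dimensional. For $j=1,2$, suppose that $\phi_j(0)=0$, $\phi_j'>0$ and $\max\phi_j'<\frac32\min\phi_j'$ on $[-B,B]$. Write $(u,v)=(f(1),-f(-1))$. Every maximizer of $\phi_1(u)+\phi_2(v)$ over $\mathcal F_k$ has $(u,v)\in\{(B,0),(0,B)\}$, and both pairs are attained at width one.*

*Proof.* Normalize so that $\|W_i\|_F\le1$ and $\|w_k\|\le B$. Let $y^\pm$ be the output of layer $k-2$ on input $\pm1$. Then $\|y^+\|^2+\|y^-\|^2\le1$, because this holds after the first layer and later layers do not increase norms.

Split the units of layer $k-1$ by the sign of their output weight. Call the resulting blocks of $(w_k,W_{k-1})$ $(w^+,W^+)$ and $(w^-,W^-)$. Then

$$u\le\|w^+\|\,\|W^+\|_F\,\|y^+\|,\qquad v\le\|w^-\|\,\|W^-\|_F\,\|y^-\| .$$

Hölder's inequality gives $u_+^{2/3}+v_+^{2/3}\le B^{2/3}$, and this passes to the closure.

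The hypothesis gives $u\phi_j'(u)>\frac23\phi_j(u)$ for $u>0$, so $\phi_j(u)/u^{2/3}$ is strictly increasing. Thus $\phi_j(u)\le\phi_j(B)(u_+/B)^{2/3}$, with equality only at $u\in\{0,B\}$. It follows that $\phi_1(u)+\phi_2(v)\le\max_j\phi_j(B)$, with equality possible only at the two stated pairs. These are attained by $Bx_+$ and $-B(-x)_+$. ∎

By (2), $h_0(m)/g(m)=1+(a\mp b)m/4+O(m^2)$, with the minus sign in the saturating case. The linear coefficient is nonzero. We can therefore choose small $\rho,\rho'>0$ with

$$0<r:=\frac{h_0(\rho B)}{g(\rho B)}<r':=\frac{h_0(\rho'B)}{g(\rho'B)} .$$

Fix a small $V>0$, let $\upsilon\downarrow0$, and define:

- $P_\pm$ with mass $(1\pm\upsilon)V/g(\rho B)$ at $\rho$;
- $Q_1$ with mass $V/g(\rho'B)$ at $-\rho'$;
- $Q_0$ with mass $\frac{r+r'}{2r}V/g(\rho B)$ at $-\rho$.

Lemma 4 applies because $\rho$ and $\rho'$ are small. The pair $(B,0)$ earns the discriminator $(1\pm\upsilon)V$. The pair $(0,B)$ earns $V$ against $Q_1$ and $\frac{r+r'}{2r}V$ against $Q_0$. For small $\upsilon$, therefore,

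$$J(P_+,Q_1)\le(1+\upsilon)Vr,\qquad J(P_\pm,Q_0)=V\,\frac{r+r'}2,\qquad J(P_-,Q_1)=Vr' .$$

The first bound uses $h_1(\rho B)\le h_0(\rho B)$. This is the required configuration.

### B. The Case $B>B_c$

On $[0,1]$, the class $\mathcal F_k$ consists of the maps $x\mapsto wx$ with $|w|\le B$, for every depth and width. Let $P_p$ have mass $p$ at a small $\rho>0$, and let $Q_1$ have mass $q$ at $1$. Then $L(w)=pg(\rho w)+qg(-w)$, and $L'(w)$ has the sign of

$$\frac pq-A(w),\qquad A(w)=\frac{g'(-w)}{\rho\,g'(\rho w)} .$$

Since $g''(-B)>0$, there is $\delta>0$ such that $A$ is strictly decreasing on $[B-\delta,B]$ for all small $\rho$. Any critical point in $(B-\delta,B)$ is thus a strict local minimum, and no maximizer lies in that interval.

The set of ratios $p/q$ for which $B$ is a maximizer is closed. It is also closed upward, because $g(\rho\,\cdot)$ is increasing. So it equals $[t_0,\infty)$ for some $t_0\in[\min A,\max A]$, and $t_0=O(1/\rho)$. Fix $q$ small and put $p_0=t_0q$.

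For $p>p_0$, the unique maximizer is $B$. Along some sequence $p\uparrow p_0$, the selected maximizers converge to a point $w_1\le B-\delta$. At $p_0$, both $B$ and $w_1$ are maximizers. The corresponding limits of $J(P_p,Q_1)$ are $J_+=H(B)$ and $J_-=H(w_1)$, with $H$ evaluated at $p_0$.

*The limits differ.* In the NS case, $H(w)=qh_0(-w)$ is strictly decreasing, so $J_+<J_-$. In the saturating case, put $e=h-g$. Since $L(B)=L(w_1)$,

$$J_+-J_-=p_0\big[e(\rho B)-e(\rho w_1)\big]+q\big[e(-B)-e(-w_1)\big].$$

The first term is $O(q\rho)$, because $e(m)=O(m^2)$. For the second, (2) gives

$$e'(m)=s(m)s(-m)\log s(m)\int_b^as(m)^{-c}\,dc .$$

This has the sign of $(a-b)m$. For $m>0$ we have $s(-m)<1/s(m)<1$, and so $|e'(-m)|>|e'(m)|$. Hence $e$ has the sign of $a-b$ away from zero, and $|e|$ attains its maximum over $[-B,B]$ only at $-B$. Since $-w_1\ge-B+\delta$, the second bracket is bounded away from zero, uniformly in $\rho$. For small $\rho$, then, $J_+-J_-$ is nonzero and has the sign of $a-b$.

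*Choice of $Q_0$.* We need $J(P_p,Q_0)$ to be continuous at $p_0$, with a value strictly between $J_+$ and $J_-$.

If $J_+<J_-$, let $Q_0$ have mass slightly below $q$ at $1$. For $p$ near $p_0$, its best response is $B$. Its value at $p_0$ is slightly above $J_+$, because $h_0(-B)<0$.

If $J_+>J_-$, we are in the saturating case with $h\ge g$. Then

$$0\le L(w_1)\le J_-<J_+<p_0h(\rho B).$$

Let $Q_0$ have mass $q_0$ at $\rho$. For small $\rho$ the discriminator's objective is strictly concave, so $J(P_p,Q_0)$ is continuous in $(p,q_0)$. At $p=p_0$ it equals $p_0h(\rho B)$ for $q_0=0$, and it equals $0$ for $q_0=p_0$. Some intermediate $q_0$ gives the value $(J_++J_-)/2$. ∎

## Appendix E: Proof of Proposition 1

By symmetry we may take $\theta\ge0$. Let the real mass at $\rho$ be $p$, with $|p-\frac12|\le\frac1{16}$. Then $L=\phi_1(u)+\phi_2(v)$, where

$$\phi_1(u)=pg(\rho u)+\tfrac12g(-\theta u),\qquad\phi_2(v)=\tfrac12g(\theta v).$$

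We have $\phi_1'=p\rho-\theta/2+O(\rho^2)$ and $p\rho-\theta/2\ge\rho/16$. So Lemma 4 applies for small $\rho$ and $\theta>0$. At $\theta=0$ the best response plainly has $u=B$.

The difference $\phi_1(B)-\phi_2(B)$ is strictly decreasing in $\theta$ and strictly increasing in $p$. It has a unique zero $\theta_p=p\rho+O(\rho^2)\in(0,3\rho/4)$, which is strictly increasing in $p$. Therefore

$$J=\begin{cases}ph_1(\rho B)+\frac12h_0(-\theta B),&\theta<\theta_p,\\[2pt] \frac12h_0(\theta B),&\theta>\theta_p.\end{cases}$$

The first branch is strictly decreasing and the second is strictly increasing. With ties broken in the generator's favor, $\theta_p$ is the unique minimizer.

At $p=\frac12$ the two one-sided limits at $\theta_p$ differ. In the NS case they have opposite signs. In the saturating case, the tie $\phi_1(B)=\phi_2(B)$ and (2) show that their difference is $(a-b)\rho^2B^2/8+O(\rho^3)$. Let $c>0$ be the absolute difference.

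With probability tending to one, the GAN returns $\pm\theta_{\hat p}$, where $\hat p$ is the empirical mass at $\rho$. Each of the events $\hat p>\frac12$ and $\hat p<\frac12$ has probability tending to $1/2$. On one of them, $\theta_{\hat p}$ lies on the side of $\theta_{1/2}$ with the larger limit, and there the estimation error is at least $c$. ∎
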